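# Supply Network Fragility: A Short Proof of a Corrected Three-Regime Theorem

Claude

*Autonomous unpublished manuscript*

*Elliott, Golub, and Leduc (2022) sort equilibria of deep supply networks, with $m\ge3$ inputs and $n\ge2$ suppliers per input, into unproductive, critical, and noncritical regimes. We give a short, self-contained proof of this classification. Its main step reduces to the inequality $e^{2-1/m}<2m$. The printed statement needs four corrections, and counterexamples show that none can be omitted. Investment in the lowest regime is arbitrarily small rather than zero. The lower threshold depends on the depth distribution. Single-peaked profits must also be assumed below the critical strength. Finally, welfare must be tied to profits: we assume that gross profit per firm is at most the marginal social value of reliability.* (*JEL* C62, D21, L14)

A carmaker needs brakes, a gearbox, and a control unit. It can order each from a few suppliers, any of which may fail to deliver, and those suppliers face the same problem in turn. When such chains are long, production collapses once the probability that a relationship works falls below a critical value. Elliott, Golub, and Leduc (2022), henceforth EGL, call this value a precipice and ask whether firms that pay for their own relationships end up on it. Their Theorem 1 says that, as productivity rises, equilibrium passes from no investment, to the precipice, to strengths beyond it.

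EGL describe the proof as technically challenging. They analyze a system of polynomial equations for an infinitely deep network to sign the slope of an implicit best-response curve. They show that this curve meets the upper branch of the reliability curve at most once. They then carry the results back to finite depth.

Our proof needs no best-response curve and no equilibrium analysis of a limit game. For each relationship strength, we write down the productivity at which that strength satisfies the first-order condition. The selected equilibrium is the last point at which this explicit function equals actual productivity, so the intermediate value theorem locates it directly at finite depth. The one fact needed about the network is that the limiting marginal benefit of investment declines beyond the precipice. After a change of variable, this takes a few lines.

The theorem is false as printed, so we do not prove it verbatim. We keep its full range of $m$, $n$, productivities, and depth distributions, along with uniqueness and monotonicity at finite depth, and make the four corrections listed in the abstract. We also find that the width of the critical regime depends on how depth is distributed. It stays positive in the limit when all firms have the same depth, but it can vanish when depth is geometric.

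Sections I–III present the model and the theorem, and Appendix A contains the entire proof. Section IV and Appendix B justify the corrections and are not used in that proof. Section V discusses earlier work.

## I. Model: Sourcing and Investment

### A. *Reliability*

A firm needs $m$ inputs and has $n$ potential suppliers of each. If each supplier delivers independently with probability $p$, the firm functions with probability
$$F(p)=\bigl(1-(1-p)^n\bigr)^m .$$
When every relationship works with probability $x$, its *strength*, a firm of depth $d$ functions with probability $r_d(x)$, where
$$r_0(x)=1,\qquad r_d(x)=F\bigl(x\,r_{d-1}(x)\bigr).\tag{1}$$
Depth has distribution $\mu_\tau$, and *reliability* is $\rho_\tau(x)=\sum_d\mu_\tau(d)r_d(x)$. We assume that $\mu_\tau(d)\to0$ for each $d$ as $\tau\to\infty$, which covers every sequence EGL allow. We consider only $\tau$ with $\mu_\tau(0)<1$.

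### B. *Payoffs and Equilibrium*

Before learning its depth, a firm chooses its own strength $z\in[\underline x,1]$. If all others choose $x$, its profit is
$$\Pi(z;x)=g(\rho_\tau(x))\,P_\tau(z;x)-\frac{C(z)}{\kappa},\qquad P_\tau(z;x)=\mu_\tau(0)+\sum_{d\ge1}\mu_\tau(d)F\bigl(z\,r_{d-1}(x)\bigr).\tag{2}$$
Here $\kappa>0$ is productivity, $g$ is the gross profit of a functioning firm, and $C(z)$ is EGL's cost $c(z-\underline x)$. The probability $P_\tau$ is nondecreasing in both arguments, and $P_\tau(x;x)=\rho_\tau(x)$. Welfare is $h(\rho_\tau(x))-C(x)/\kappa$.

We maintain EGL's three properties. The critical strength $x_c$, their $x_{\rm crit}$, is defined in Section II.

**Property A:** The function $h$ is continuously differentiable, strictly increasing, and concave, with $h(0)=0$.

**Property B′:** We have $0\le\underline x<x_c$ and $C(\underline x)=C'(\underline x)=0$. On $[\underline x,1)$, the marginal cost $C'$ is increasing, continuously differentiable, and strictly convex, and it tends to infinity at $1$.

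**Property C:** The function $g:[0,1]\to\mathbb R_+$ is continuously differentiable and decreasing. We need only that it is nonincreasing and positive on $[0,1)$.

DEFINITION 1: *A strength $x$ is a (symmetric) equilibrium if $z=x$ maximizes $\Pi(z;x)$. It is undominated if no equilibrium has higher welfare.*

## II. Incentives with Exogenous Relationship Strength

### A. *The Precipice*

Let $E(p)=pF'(p)/F(p)$ be the elasticity of $F$, and let $s=p/(1-p)$ be the odds of a delivery. Differentiating $F$ gives
$$\frac{m}{E(p)}=\frac{(1+s)^n-1}{ns}=\int_0^1(1+us)^{n-1}\,du .\tag{3}$$
So for $m,n\ge2$ the elasticity falls strictly from $m$ to $0$, and it equals $1$ at a single point $p_c$.

The ratio $p/F(p)$ has elasticity $1-E(p)$. It therefore falls strictly on $(0,p_c]$ and rises strictly to $1$ on $[p_c,1]$. Define
$$r_c=F(p_c),\qquad x_c=\frac{p_c}{r_c}=\min_{0<p\le1}\frac{p}{F(p)} .$$

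### B. *Declining Marginal Benefits*

When all firms choose $x$, the marginal benefit of a firm's own strength is
$$B_\tau(x)=g(\rho_\tau(x))\sum_{d\ge1}\mu_\tau(d)\,r_{d-1}(x)\,F'\bigl(x\,r_{d-1}(x)\bigr).\tag{4}$$
This function is continuous, positive on $(0,1)$, and at most $g(0)\max F'$. At a fixed point of (1) we have $r=F(p)$ with $p=xr$, so the term $rF'(xr)$ becomes $F(p)F'(p)$.

LEMMA 1: *If $n\ge2$ and $m\ge3$, then $FF'$ has a negative derivative on $[p_c,1)$.*

LEMMA 2: *Let $n\ge2$ and $m\ge3$. For each $a<x_c$, $B_\tau\to0$ uniformly on $[0,a]$. On $[x_c,1]$, $B_\tau$ converges uniformly to a continuous, nonincreasing function $B$ that is positive on $[x_c,1)$.*

More reliable deliveries have two effects. They make a firm's other inputs likelier to arrive, which raises the value of a relationship. They also make the alternative suppliers of the same input likelier to deliver, which lowers it. Lemma 1 says that the second effect dominates from the precipice onward.

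## III. Equilibrium Regimes

We use two assumptions.

ASSUMPTION 1: *For all large $\tau$, the function $\Pi(\cdot\,;x)$ has exactly one interior local maximum for every $\kappa>0$ and $x\in(\underline x,1)$.*

ASSUMPTION 2: *For all $r$, $h'(r)\ge g(r)$.*

The first is EGL's Assumption 1, which they state only for $x>x_c$. The second says that a functioning firm earns no more than its marginal contribution to output. Section IVC discusses both.

For $x\in(\underline x,1)$, define
$$K_\tau(x)=\frac{C'(x)}{B_\tau(x)} .$$
This is the productivity at which $x$ satisfies the first-order condition. It is positive and continuous, and it tends to infinity as $x\to1$.

LEMMA 3: *Under Assumption 1, for large $\tau$, the equilibria above $\underline x$ are exactly the solutions of $K_\tau(x)=\kappa$, and each is the only best response to itself. If there is no solution, then $\underline x$ is an equilibrium.*

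LEMMA 4: *Under Assumption 2, an equilibrium that is the only best response to itself has strictly higher welfare than any lower strength.*

THEOREM 1: *Fix $n\ge2$, $m\ge3$, and $\epsilon>0$, and suppose Properties A, B′, and C and Assumptions 1 and 2 hold. There are numbers $0<\kappa_0<\kappa_1<\bar\kappa$ and $\underline\tau$ with the following property. For every $\tau\ge\underline\tau$ and $\kappa>0$ there is a unique symmetric undominated equilibrium $x^*_\tau(\kappa)$, and for a threshold $\underline\kappa_\tau\in[\kappa_0,\kappa_1]$:*

(*i*) *If $\kappa<\underline\kappa_\tau$, then $x_\tau^*(\kappa)\in[\underline x,\underline x+\epsilon)$.*

(*ii*) *If $\kappa\in[\underline\kappa_\tau,\bar\kappa]$, then $x_\tau^*(\kappa)\in[x_c-\epsilon,x_c+\epsilon]$.*

(*iii*) *If $\kappa>\bar\kappa$, then $x_\tau^*(\kappa)>x_c$.*

*Moreover, $x_\tau^*$ is strictly increasing on $[\underline\kappa_\tau,\infty)$.*

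*Why the Theorem Holds.*—Lemmas 3 and 4 identify $x^*_\tau(\kappa)$ as the last point at which $K_\tau$ equals $\kappa$. By Lemma 2, $K_\tau$ diverges strictly between $\underline x$ and $x_c$, and its limit is increasing from $x_c$ onward. So at moderate productivities the last crossing is near $\underline x$ or near $x_c$. It switches from one to the other when $\kappa$ reaches the minimum of $K_\tau$ near $x_c$. We never need to know the shape of $K_\tau$ there.

## IV. Discussion of the Statement

Theorem 1 differs from the printed statement in two conclusions and two hypotheses. This section explains each difference.

### A. *Investment in the Lowest Regime*

The printed part (i) asserts that $x_\tau^*(\kappa)=\underline x$. But whenever $\underline x>0$, we have $B_\tau(\underline x)>0=C'(\underline x)$. A small investment is then profitable, so $\underline x$ is not an equilibrium at any finite $\tau$.

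### B. *The Thresholds*

EGL choose their thresholds after $\epsilon$, as we do, although their notation suggests no dependence on it. Their lower threshold also does not depend on $\tau$. The next result shows how far these dependences can be removed. Let
$$\kappa_c=\frac{x_cC'(x_c)}{r_c\,g(r_c)} .$$

PROPOSITION 1: *Under the hypotheses of Theorem 1, consider two cases.*

(*a*) *Each $\mu_\tau$ is a point mass. Put $M=\max_{0\le p\le p_c}g(F(p))\,pF'(p)$.*

(*b*) *Depth is dispersed, meaning that $\max_d\mu_\tau(d)\to0$. Put $M=\max_{0\le r\le r_c}r\,g(r)$.*

*In either case, let $\underline\kappa=x_cC'(x_c)/M$. As $\tau\to\infty$, $x^*_\tau(\kappa)$ tends to $\underline x$ if $\kappa<\underline\kappa$, tends to $x_c$ if $\underline\kappa<\kappa\le\kappa_c$, and has lower limit above $x_c$ if $\kappa>\kappa_c$. In case (a), $\underline\kappa<\kappa_c$. In case (b), $\underline\kappa=\kappa_c$ whenever $rg(r)$ is nondecreasing.*

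Case (a) matches EGL's Figure 6. It has three limiting regimes of positive length, with thresholds that depend on neither $\epsilon$ nor $\tau$.

Case (b) includes geometric distributions. Just below $x_c$, the sequence $r_d$ lingers near $r_c$ and then falls close to zero in a few steps. A firm uncertain of its depth therefore faces suppliers with reliability near $r_c$ or near $0$, rather than suppliers of intermediate reliability. If total gross profit $rg(r)$ is nondecreasing, there is no interval of productivities on which equilibrium converges to the precipice. So the thresholds cannot in general be independent of $\epsilon$.

For the same $g$, let $\mu_\tau$ be the point mass at $\tau$ when $\tau$ is even, and geometric with mean $\tau^2$ when $\tau$ is odd. For $\kappa$ between the two values of $\underline\kappa$, the equilibrium alternates between neighborhoods of $x_c$ and of $\underline x$. So the lower threshold cannot in general be independent of $\tau$.

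### C. *The Assumptions*

Assumption 1 holds for every $g$ and $\mu_\tau$ if $\underline x>0$ and $C'(z)/z^{m-1}$ is increasing, as with $C'(z)=(z-\underline x)^{m-1}/(1-z)$. Indeed,
$$\frac{F'(p)}{p^{m-1}}=mn(1-p)^{n-1}\Bigl(\sum_{k=0}^{n-1}(1-p)^k\Bigr)^{m-1}$$
is decreasing, so the ratio of marginal revenue to marginal cost falls strictly from infinity to zero.

On the range $x>x_c$, where EGL impose it, the assumption is unnecessary.

PROPOSITION 2: *Keep the hypotheses of Theorem 1 except Assumption 1. Any $x\in[x_c,1)$ with $K_\tau(x)=\kappa$ is an equilibrium and is the only best response to itself. All conclusions of Theorem 1 hold for $\kappa\ge\kappa_1$. For $\kappa<\underline\kappa_\tau$, every equilibrium lies below $\underline x+\epsilon$.*

However, critical equilibria can lie slightly below $x_c$, and there an assumption is needed. Example 1 in Appendix B satisfies Assumption 2 and the printed Assumption 1, yet its regimes occur out of order.

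Finally, Properties A and C impose no relation between $h$ and $g$. Example 2 shows that, without one, the welfare criterion may reject the critical equilibria in favor of an unproductive one. Assumption 2 is used only for this selection. If one simply selects the highest equilibrium, Theorem 1 holds with no condition on $h$.

## V. Related Literature

The closest work is EGL, whose proof is the only earlier one we know of. The model, the precipice, and the classification are theirs. So are the first-order approach, the selection of the highest equilibrium on welfare grounds, and the idea of inverting the reliability curve and showing that incentives decline along its upper branch. Our simplifications are the proof of that decline through (3) and the direct treatment of finite depth through $K_\tau$. Our comparison relies on the outline in their Section IVA. We have not checked it line by line against their online Appendix, whose microfoundation may supply a condition like Assumption 2.

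The other ingredients are standard. S-shaped reliability functions and their iterates go back to Moore and Shannon (1956). Elliott, Golub, and Leduc (2023) apply Dini's theorem to a recursion of this kind. Comparative statics through extreme solutions follow Milgrom and Roberts (1994). Proposition 2 uses the familiar device of a concave envelope. The slow passage past a vanished fixed point, which drives Proposition 1(b), is known from Pomeau and Manneville (1980).

## VI. Concluding Remarks

The restriction $m\ge3$ enters only through Lemma 1. For $m=2$, its proof shows that the lemma holds exactly when
$$\int_0^1\Bigl(1+\frac{3u}{2(n-1)}\Bigr)^{n-1}du<2 .$$
This integral increases with $n$ and equals $7/4$, $31/16$, and $65/32$ at $n=2,3,4$. Theorem 1 therefore extends to $m=2$ with $n\in\{2,3\}$. For $m=2$ and $n\ge4$, Lemma 1 is false.

## Appendix A. Proof of Theorem 1

PROOF OF LEMMA 1:

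Put $a=2-1/m$. Since $FF'=mn(1-p)^{n-1}F^{a}$, the elasticity of $FF'$ is
$$aE(p)-(n-1)s .$$
On $[p_c,1)$ we have $E\le1$, so it suffices to show that $(n-1)s>a$ there. If not, then (3) and $1+t\le e^t$ give
$$m\le\frac{m}{E(p)}\le\int_0^1e^{au}\,du=\frac{e^a-1}{a},$$
that is, $e^a\ge1+ma=2m$. This is false for $m=3$ because $e^{5/3}<6$, and for $m\ge4$ because $e^2<8$. ∎

PROOF OF LEMMA 2:

The map $r\mapsto F(xr)$ is nondecreasing and $r_0=1$, so $r_d(x)$ decreases in $d$ to the largest fixed point $r(x)$. Positive fixed points correspond, through $p=xr$ and $r=F(p)$, to solutions of $p/F(p)=x$. Hence $r(x)=0$ for $x<x_c$. For $x\ge x_c$ we have $r(x)=F(p(x))$, where $p(\cdot):[x_c,1]\to[p_c,1]$ is the continuous, increasing inverse of $p/F(p)$.

Dini's theorem states that a monotone sequence of continuous functions on a compact set, with a continuous pointwise limit, converges uniformly (Rudin 1976, Theorem 7.13). So $r_d\to r$ uniformly on $[0,a]\cup[x_c,1]$ for each $a<x_c$. The $\mu_\tau$-mass of any finite set of depths vanishes, and $g$ and $F'$ are bounded and uniformly continuous. Therefore, uniformly on the same set,
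$$\rho_\tau(x)\to r(x),\qquad B_\tau(x)\to g(r(x))\,r(x)\,F'(x\,r(x)).$$
The last limit is zero on $[0,a]$. On $[x_c,1]$ it equals $B(x)=g(F(p))F(p)F'(p)$ at $p=p(x)$. This is continuous, positive for $x<1$, and nonincreasing by Lemma 1. ∎

PROOF OF LEMMA 3:

Marginal revenue is bounded and $C'(z)\to\infty$, so $z=1$ is never optimal. Fix $x\in(\underline x,1)$. For $z\in(\underline x,1)$, write
$$\partial_z\Pi(z;x)=C'(z)\Bigl(\phi(z)-\frac1\kappa\Bigr),\qquad \phi(z)=\frac{g(\rho_\tau(x))\,\partial_zP_\tau(z;x)}{C'(z)} .$$
The function $\phi$ is positive and continuous, does not depend on $\kappa$, and tends to $0$ at $1$. By Assumption 1 it takes every value $1/\kappa$, so it is unbounded near $\underline x$.

Suppose $\phi(z_1)<\phi(z_2)$ for some $z_1<z_2$. For $1/\kappa$ between these values, $\partial_z\Pi$ takes the signs $+,-,+,-$ in order, which gives two interior local maxima. So $\phi$ is nonincreasing. It cannot be constant on an interval, since some $\kappa$ would then give a continuum of maximizers. Thus $\phi$ is strictly decreasing. It follows that $x$ is a best response to itself exactly when $\phi(x)=1/\kappa$, and that it is then the only one. Since $\phi(x)=1/K_\tau(x)$, this proves the first claim.

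If $K_\tau=\kappa$ has no solution, then $K_\tau>\kappa$ throughout $(\underline x,1)$. Then $\phi(x)<1/\kappa$ for each $x$, so $\Pi(z;x)\le\Pi(x;x)$ whenever $z\ge x>\underline x$. Letting $x\downarrow\underline x$ shows that $\underline x$ is an equilibrium. ∎

PROOF OF LEMMA 4:

Let $x'$ be such an equilibrium and let $x<x'$. Write $r\le r'$ for the two reliabilities. A firm that deviates from $x'$ to $x$ functions with probability $P_\tau(x;x')\ge P_\tau(x;x)=r$. The deviation is strictly unprofitable, so
$$\frac{C(x')-C(x)}{\kappa}<g(r')(r'-r)\le\int_r^{r'}g(t)\,dt\le h(r')-h(r).\qquad∎$$

PROOF OF THEOREM 1:

By Lemmas 3 and 4, for large $\tau$ there is a unique undominated equilibrium. It is the largest solution of $K_\tau(x)=\kappa$, or $\underline x$ if there is no solution. Since $K_\tau$ is continuous and tends to infinity at $1$, the intermediate value theorem gives
$$K_\tau(x)\le\kappa\ \Rightarrow\ x^*_\tau(\kappa)\ge x,\qquad\quad K_\tau(x)<\kappa\ \Rightarrow\ x^*_\tau(\kappa)>x.\tag{A1}$$

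We may shrink $\epsilon$ so that $\underline x+\epsilon<x_c-\epsilon$ and $x_c+\epsilon<1$. By Lemma 2, $K=C'/B$ is strictly increasing on $[x_c,1)$. Choose
$$K(x_c)<\kappa_1<\bar\kappa<K(x_c+\epsilon),$$
and let $J=[\underline x+\epsilon,\,x_c-\epsilon]\cup[x_c+\epsilon,\,1)$. On $J$, the marginal cost $C'$ is bounded away from zero. So by Lemma 2, $1/K_\tau=B_\tau/C'$ converges uniformly on $J$ to a limit that is at most $1/K(x_c+\epsilon)$. Hence, for all $\tau$ beyond some $\underline\tau$,
$$K_\tau>\bar\kappa\ \text{ on }J,\qquad K_\tau(x_c)<\kappa_1.\tag{A2}$$
Define
$$\underline\kappa_\tau=\min_{x_c-\epsilon\le x<1}K_\tau(x),\qquad \kappa_0=\frac{C'(x_c-\epsilon)}{g(0)\max F'} ,$$
so that $0<\kappa_0\le\underline\kappa_\tau<\kappa_1$.

For $\kappa\le\bar\kappa$, (A2) shows that $x_\tau^*(\kappa)\notin J$. If $\kappa<\underline\kappa_\tau$, there is also no solution in $[x_c-\epsilon,1)$, which gives (i). If $\underline\kappa_\tau\le\kappa\le\bar\kappa$, then (A1) applied at the minimizer gives $x^*_\tau(\kappa)\ge x_c-\epsilon$, which gives (ii). If $\kappa>\bar\kappa$, then (A1) applied at $x_c$ gives (iii).

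Finally, if $\underline\kappa_\tau\le\kappa<\kappa'$, then $K_\tau(x^*_\tau(\kappa))=\kappa<\kappa'$, and (A1) gives $x^*_\tau(\kappa')>x^*_\tau(\kappa)$. ∎

## Appendix B. Proofs for Section IV

Write $p_d=p_d(x)=x\,r_{d-1}(x)$, so that $r_d=F(p_d)$ and $p_{d+1}=xF(p_d)$. Then (4) becomes
$$xB_\tau(x)=g(\rho_\tau(x))\sum_{d\ge1}\mu_\tau(d)\,p_dF'(p_d).\tag{B1}$$
Also, $E(p_c)=1$ means that $F'(p_c)=1/x_c$, and so $K(x_c)=\kappa_c$.

PROOF OF PROPOSITION 1:

Let $M_\tau=\max_{0\le x\le x_c}xB_\tau(x)$. By definition, $1/\underline\kappa_\tau$ is the maximum of $xB_\tau(x)/(xC'(x))$ on $[x_c-\epsilon,1)$. By Lemma 2, the maximum over $[x_c,1)$ exceeds the value at $x_c$ by $o(1)$. To the left of $x_c$, the numerator is bounded and vanishes uniformly outside any neighborhood of $x_c$. Therefore
$$\frac1{\underline\kappa_\tau}=\frac{M_\tau}{x_cC'(x_c)}+o(1).$$
We show that $M_\tau\to M$ in each case.

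(a) If $\mu_\tau$ is the point mass at $d$, then $xB_\tau(x)=g(F(p_d))\,p_dF'(p_d)$. As $x$ ranges over $[0,x_c]$, $p_d$ ranges over $[0,p_d(x_c)]$, and $p_d(x_c)\to p_c$. So $M_\tau\to M$.

The function $pF'(p)=(p/F)\cdot FF'$ has a negative derivative at $p_c$, because its first factor is stationary there and Lemma 1 applies to the second. Hence $M>g(r_c)\,p_cF'(p_c)=g(r_c)\,r_c$, and $\underline\kappa<\kappa_c$.

(b) Fix $\delta\in(0,1)$ and let $S=\{p\in[0,1]:|pF'(p)-F(p)|\ge\delta\}$. This compact set omits $0$ and $p_c$, the only zeros of the nonnegative function $p-x_cF(p)$. That function is therefore at least some $\gamma>0$ on $S$.

For $x\le x_c$ we have $p_d-p_{d+1}\ge p_d-x_cF(p_d)$. So at most $1/\gamma$ depths have $p_d\in S$, and their total mass vanishes uniformly in $x$. Since $\delta$ is arbitrary, (B1) gives
$$xB_\tau(x)=\rho_\tau(x)\,g(\rho_\tau(x))+o(1)$$
uniformly on $[0,x_c]$. There $\rho_\tau$ ranges over $[\mu_\tau(0),\rho_\tau(x_c)]$, whose endpoints tend to $0$ and $r_c$. So $M_\tau\to M$. If $rg(r)$ is nondecreasing, then $M=r_cg(r_c)$ and $\underline\kappa=\kappa_c$.

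In both cases $\underline\kappa_\tau\to\underline\kappa$ for every small $\epsilon$, and $\bar\kappa>\kappa_c$. Parts (i) and (ii) of Theorem 1 then give the first two limits. If $\kappa>\kappa_c$, choose $x>x_c$ with $K(x)<\kappa$. By (A1), $x^*_\tau(\kappa)>x$ for large $\tau$. ∎

PROOF OF PROPOSITION 2:

Let $\hat F(p)=p/x_c$ for $p\le p_c$, and let $\hat F=F$ on $[p_c,1]$. Then $\hat F\ge F$, and $\hat F$ is continuously differentiable. It is concave, because $F'=(FF')/F$ decreases on $[p_c,1]$ by Lemma 1.

If $x\ge x_c$, then $p_d\ge p_c$ for every $d$. Replace $F$ by $\hat F$ in (2), holding the $r_d(x)$ fixed. The result is a strictly concave function of $z$ that lies weakly above $\Pi(\cdot\,;x)$ and has the same value and slope at $z=x$. When $K_\tau(x)=\kappa$ that slope is zero, so $x$ is the only maximizer of $\Pi(\cdot\,;x)$.

Neither (A2) nor the necessity of the first-order condition uses Assumption 1. These give the last claim of the proposition. For $\kappa\ge\kappa_1$, the largest solution of $K_\tau=\kappa$ exceeds $x_c$, so it is the highest equilibrium and Lemma 4 applies to it. The proof of Theorem 1 then proceeds unchanged. ∎

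EXAMPLE 1 (The printed range of Assumption 1 does not suffice):

*Primitives.*—Let $n=2$ and $m=13$. Then $p_c=24/25$ and $pF''/F'=24/(2+s)-s$. So $F$ is concave on $[4/5,1]$, and $\psi(p)=p^2F''(p)-7pF'(p)$ is positive on $(0,1/2)$. Set
$$\underline x=\tfrac56x_c,\qquad C'(z)=(z-\underline x)+\delta\,\frac{(z-\underline x)^2}{1-z}.$$
Then $C''\ge1$. At $\delta=0$, the elasticity $xC''/C'$ equals $6$ at $x_c$. Fix small $\delta,\epsilon>0$ so that it is below $7$ on $[x_c-\epsilon,x_c]$. For $x\ge x_c$ we have $z\,r_{d-1}(x)\ge\underline x\,r_c=4/5$. Profit is then strictly concave with an interior maximum, so the printed Assumption 1 holds.

Choose $\theta>0$ so small that
$$(1-\theta)\min_{[1/4,1/3]}\psi>\theta\max_{[0,1]}|\psi|,\qquad \alpha:=\theta+F(1/4)<\beta:=(1-\theta)F(1/3).$$
Let $g$ be smooth, positive, and strictly decreasing, with $g(0)=2$, $g(\alpha)=1$, and $g(\beta)=\eta$ for a small $\eta$ chosen below. Let $h(r)=2r$, so Assumption 2 holds.

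Let $x_\tau<x_c$ solve $p_\tau(x_\tau)=p_c$. Then $x_\tau\to x_c$. Choose $\tau'>\tau$ with $p_{\tau'}(x_\tau)<1/\tau$, and let $\mu_\tau$ put mass $\theta$ on $\tau$ and $1-\theta$ on $\tau'$. If $x\in(\underline x,x_c)$ has $p_\tau\ge1/2$ and $p_{\tau'}\le1/4$, then $\rho_\tau(x)\le\alpha$, and (B1) gives
$$K_\tau(x)\le\kappa^\dagger:=\frac{x_cC'(x_c)}{\theta\min_{[1/2,\,x_c]}pF'(p)}.\tag{B2}$$

*A critical equilibrium at low productivity.*—For large $\tau$, (B2) applies to $x_\tau$. At $\kappa=K_\tau(x_\tau)\le\kappa^\dagger$, the profit $\Pi(\cdot\,;x_\tau)$ is strictly concave. Its depth-$\tau$ term is concave because $r_{\tau-1}(x_\tau)>r_c$. Its depth-$\tau'$ term has second derivative $O(\tau^{-2})$, while $C''/\kappa\ge1/\kappa^\dagger$. So $x_\tau$ is an equilibrium, and by Lemma 4 it dominates all lower ones.

*None at a higher productivity.*—Let $x\ge x_c-\epsilon$ be an equilibrium at some $\kappa$. If $p_{\tau'}\ge1/3$, then $\rho_\tau(x)\ge\beta$, so
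$$\kappa\ge \frac{C'(x_c-\epsilon)}{\eta\max F'}>2\kappa^\dagger$$
once $\eta$ is small. Otherwise $x<x_c$, and the first- and second-order conditions, together with $xC''/C'<7$, give
$$\theta\psi(p_\tau)+(1-\theta)\psi(p_{\tau'})<0 .$$
The choice of $\theta$ forces $p_{\tau'}<1/4$, and the sign of $\psi$ forces $p_\tau>1/2$. So $\kappa\le\kappa^\dagger$ by (B2).

Hence at $\kappa=2\kappa^\dagger$ there is no equilibrium at or above $x_c-\epsilon$. No thresholds can order the regimes, even if they depend on $\tau$.

EXAMPLE 2 (Assumption 2 cannot be omitted):

Take point masses $\mu_\tau$, any admissible $g\ge1$, a baseline $\underline x>0$, and the cost function of Section IVC. Fix a small $\epsilon$, and let $h(r)=\eta r$.

Since $p_dF'(p_d)=E(p_d)r_d$ and $p_d\le x$, equation (B1) shows that any equilibrium within $\epsilon$ of $x_c$ has $\rho_\tau\le L/\kappa$, where $L=C'(x_c+\epsilon)/E(x_c+\epsilon)$. Its welfare is at most $(\eta L-C(x_c-\epsilon))/\kappa$.

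On the other hand, $K_\tau(x)\to0$ as $x\downarrow\underline x$, while $K_\tau(\underline x+\epsilon)\to\infty$ as $\tau\to\infty$. So for any fixed $\kappa$ and large $\tau$ there is an equilibrium below $\underline x+\epsilon$, with welfare at least $-C(\underline x+\epsilon)/\kappa$. If $\eta L<C(x_c-\epsilon)-C(\underline x+\epsilon)$, it dominates every critical equilibrium. Part (ii) then fails at $\kappa=\bar\kappa$, however $\bar\kappa$ is chosen.

## References

**Elliott, Matthew, Benjamin Golub, and Matthew V. Leduc.** 2022. "Supply Network Formation and Fragility." *American Economic Review* 112 (8): 2701–47. arXiv:2001.03853.

**Elliott, Matthew, Benjamin Golub, and Matthew V. Leduc.** 2023. "Corporate Culture and Organizational Fragility." arXiv:2301.08907.

**Milgrom, Paul, and John Roberts.** 1994. "Comparing Equilibria." *American Economic Review* 84 (3): 441–59.

**Moore, Edward F., and Claude E. Shannon.** 1956. "Reliable Circuits Using Less Reliable Relays." *Journal of the Franklin Institute* 262 (3): 191–208.

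**Pomeau, Yves, and Paul Manneville.** 1980. "Intermittent Transition to Turbulence in Dissipative Dynamical Systems." *Communications in Mathematical Physics* 74 (2): 189–97.

**Rudin, Walter.** 1976. *Principles of Mathematical Analysis*. 3rd ed. New York: McGraw-Hill.
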